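# A Sharp Bottleneck Threshold for App-Routing Oscillations in the Greenshields Traffic Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In this paper, we determine when a routing app can keep a highway from settling. The highway is a single road ending at a bottleneck of constant capacity, such as an on-ramp metered at a fixed rate. Traffic follows the nonlinear Aw-Rascle-Zhang model with Greenshields velocity and all vehicles at equilibrium speed, which is the Lighthill-Whitham-Richards conservation law. The app sets the incoming demand, without delay, as a Lipschitz nonincreasing function of the current travel time. We show that if the bottleneck retains at least $8/9$ of the road's capacity, then for every such app, every entropy solution that starts bounded away from jam density converges in $L^1$ to a steady state. If it retains less, some app sustains a periodic oscillation. The proof uses a one-sided Lyapunov functional and extends to a class of convex congestion indices. Finally, for an app that diverts all traffic beyond a cutoff travel time and a sufficiently severe bottleneck, we construct a large cycle that every sufficiently loaded road reaches in finite time.

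## I. Introduction

Navigation apps measure the state of a road and then influence how many drivers enter it. They close a feedback loop that the road operator neither designs nor knows. It is therefore useful to have conditions on the road alone under which this loop settles, whatever the response of the drivers.

We study this question for continuum models. The Lighthill-Whitham-Richards (LWR) model [1], [2] is a scalar conservation law for the density. The Aw-Rascle-Zhang (ARZ) model [3], [4] adds an equation for the velocity, and reduces exactly to LWR when all vehicles travel at equilibrium speed. We work in this reduced setting with Greenshields velocity. We allow large data, shocks, and queues that appear, vanish or fill the road.

Chen, Yu and Krstic [5] introduced app routing into the linearized ARZ model as a non-local inlet condition, and designed a backstepping ramp meter for a known linear app. They motivated the design with the conjecture that routing can make a road alternate between congestion and free flow. We ask *which bottlenecks allow this to happen* when the app responds to the current travel time. For a single road and Lipschitz nonincreasing responses, sustained oscillation is possible exactly when the bottleneck removes more than one ninth of the capacity. Otherwise, all solutions that start bounded away from jam density converge, and no feedback metering is needed for this. For sufficiently severe bottlenecks and apps with a suitable cutoff, we also prove the conjectured alternation between a long queue and a queue-free road.

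Oscillations caused by traffic information were observed in simulation in [6]. Stability theory for routing has mostly used one ordinary differential equation per road. In that setting, [7] obtains oscillations from the adaptation dynamics of drivers, [8] proves global stability for monotone instantaneous routing, and [9] studies the stability of information-based routing on networks. For kinematic waves, [10] analyzes oscillations caused by a diverge-merge topology, and [11] solves that network in closed form when some drivers react to information. Routing by instantaneous travel time is simulated for non-local conservation laws in [12]. Standing shocks are stabilized by designed boundary feedback in [13], [14]. To our knowledge, no earlier result gives a necessary and sufficient condition for convergence of entropy solutions under all monotone travel-time feedbacks.

Our tools are Kruzhkov's entropies [15], Dafermos's generalized characteristics [16], and the Lur'e-Popov device of adding an integral of the unknown nonlinearity to a Lyapunov function [17]. The new ingredient is a combination of these that loses nothing against the linear stability condition.

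## II. Modeling

### A. Aw-Rascle-Zhang traffic model

Let $\rho$ be the density, $v$ the velocity and $w=v-V(\rho)$ the deviation from equilibrium speed. The ARZ model of [5], in conservative form, is

$$\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho wv)=-\rho w/\tau. \tag{1}$$

We take the Greenshields law $V(\rho)=1-\rho$, which is the case $\gamma=1$ of [5] in normalized units. The quantity $w$ is carried by the vehicles. We assume that it vanishes initially and for entering vehicles, and consider solutions with $w\equiv0$. For every $\tau>0$, (1) then becomes

$$\partial_t\rho+\partial_xf(\rho)=0,\qquad f(\rho)=\rho(1-\rho),\qquad 0<x<L. \tag{2}$$

The road has capacity $f(1/2)=1/4$.

### B. Ramp meter and routing feedback

At $x=L$, a bottleneck limits the outflow to a constant $C\in(0,1/4)$. For example, an on-ramp with priority, metered at the constant rate $U$, leaves $C=1/4-U$. Let $\rho_f<1/2<\rho_q$ be the free and queued densities that carry the flow $C$. Then

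$$\rho_f+\rho_q=1,\qquad m:=\rho_q-\rho_f=\sqrt{1-4C},\qquad f(\rho)-C=(\rho-\rho_f)(\rho_q-\rho). \tag{3}$$

The app displays a congestion index

$$T(t)=\int_0^L\phi(\rho(x,t))\,dx. \tag{4}$$

The current travel time corresponds to $\phi=1/V=1/(1-\rho)$. More generally, we assume throughout that

$$\phi\in C^3([0,1)),\qquad \phi'>0,\qquad \phi''>0,\qquad \phi'''\ge0. \tag{5}$$

An *app* is a Lipschitz nonincreasing function $D:\mathbb R\to[0,1/4]$, giving the demand for the road when $T$ is displayed. The boundary conditions are the usual demand-supply conditions

$$f(\rho(0+,t))=\min\big\{D(T(t)),\ f(\max\{\rho(0+,t),\tfrac12\})\big\}, \tag{6}$$

$$f(\rho(L-,t))=\min\big\{f(\min\{\rho(L-,t),\tfrac12\}),\ C\big\}. \tag{7}$$

We define the continuous function $R(T)\in[0,1/2]$ by $f(R(T))=D(T)$. Initial data belong to

$$\mathcal Y=\{u\in L^1(0,L):0\le u\le\bar\rho\},$$

where $\bar\rho\in[\rho_q,1)$ is arbitrary. A *solution* is a Kruzhkov entropy solution of (2), continuous in time with values in $\mathcal Y$, whose traces satisfy (6), (7).

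### C. Well-posedness and structure of solutions

We use two standard facts.

First, replace $D(T(t))$ by a given continuous demand $d(t)\in[0,1/4]$. Then (6), (7) are the Bardos-LeRoux-Nédélec conditions, with left datum the root of $f=d$ in $[0,1/2]$ and right datum $\rho_q$. This problem has a unique entropy solution in $C([0,\infty);\mathcal Y)$, with strong boundary traces in $L^1_{\rm loc}(dt)$ [18]–[20].

Second, for $t>0$ the profile $\rho(\cdot,t)$ has locally bounded variation in $(0,L)$. From each point of continuity issues a backward characteristic. It is a straight line of speed $1-2\rho(x,t)$, along which both one-sided limits of $\rho$ equal $\rho(x,t)$ until the line leaves the domain. Such lines do not cross [16, Ch. XI].

**Lemma 1.** *The closed loop (2), (4), (6), (7) defines a continuous semiflow on $\mathcal Y$. The states attained at times $t\ge1$ form a precompact subset of $L^1$.*

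*Proof.* Solutions with given demands $d,\tilde d$ satisfy Kruzhkov's inequality

$$\partial_t(\rho-\tilde\rho)^++\partial_x\big[\mathbf 1_{\rho>\tilde\rho}(f(\rho)-f(\tilde\rho))\big]\le0.$$

By (6), (7), the bracket is at most $(d-\tilde d)^+$ at $x=0$ and is nonnegative at $x=L$. Hence

$$\|(\rho-\tilde\rho)^+(t)\|_{L^1}\le\|(\rho_0-\tilde\rho_0)^+\|_{L^1}+\int_0^t(d-\tilde d)^+. \tag{8}$$

The map $u\mapsto D(\int\phi(u))$ is Lipschitz on $\mathcal Y$. Picard iteration in $d$ and Gronwall's inequality therefore give existence, uniqueness and continuous dependence.

Backward characteristics have speed at most one in absolute value and do not cross. Thus $\rho(y,t)-\rho(x,t)\ge-(y-x)/(2\delta)$ at continuity points $\delta<x<y<L-\delta$, for $t>\delta$. Helly's theorem gives precompactness. ∎

Integrating the same inequality over $x>t$ shows that the demand does not influence the solution in that region.

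Let $\mathcal X$ be the set of profiles $u$ for which there is $\xi\in[0,L]$ such that

$$0\le u\le\tfrac12\ \text{ on }(0,\xi),\qquad u=\rho_q\ \text{ on }(\xi,L).$$

We call $\xi$ the *tail of the queue*. The set $\mathcal X$ is closed in $L^1$. The tail depends continuously on $u$, because $\frac m2(L-\xi)=\int(u-\frac12)^+$.

**Lemma 2.** *Every solution lies in $\mathcal X$ for $t\ge t_0:=4L/m^2$. Its tail $\xi(t)$ is Lipschitz on $[t_0,\infty)$.*

*Proof.* The function $\max\{\rho_q,\min\{\bar\rho,\frac12+\frac{L-x}{2t}\}\}$ is the solution with initial value $\bar\rho$ and demand $1/4$. By (8), every solution satisfies $\rho\le\rho_q$ for $t\ge L/m$.

Let $t\ge t_0$, and let $x$ be a continuity point with $u:=\rho(x,t)>1/2$. Suppose its backward characteristic stays in the domain for a time $\Delta$. Vehicles cross this line from left to right at the rate $f(u)-uf'(u)=u^2$. Conservation of vehicles to its right gives

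$$u^2\Delta\le\int_x^L\rho(y,t)\,dy+C\Delta. \tag{9}$$

In particular $\Delta<L/(1/4-C)=t_0$. The characteristic therefore ends on $x=L$, and $L-x=(2u-1)\Delta$.

Using $\rho\le\rho_q$ in (9), we obtain $u^2\le\rho_q(2u-1)+C$. This is $(u-\rho_q)^2\le0$. Hence $u=\rho_q$ and equality holds throughout, so $\rho(\cdot,t)=\rho_q$ a.e. on $(x,L)$. This proves $\rho(t)\in\mathcal X$.

Characteristics have speed $-m$ in the queue and speed in $[0,1]$ upstream of it. Following them backward from either side of $\xi(t)$ gives

$$-m(t-t')\le\xi(t)-\xi(t')\le t-t',\qquad t_0\le t'<t.\qquad∎$$

For $t>t_0$ we write $r(t)=R(T(t))$ and, when $\xi(t)>0$, $s(t)=\rho(\xi(t)-,t)$. Both lie in $[0,1/2]$.

**Lemma 3.** *For a.e. $t>t_0$, one of the following holds:*

- *(a) $0<\xi<L$ and $\dot\xi=\rho_f-s$;*
- *(b) $\xi=L$, $\dot\xi=0$ and $s\le\rho_f$;*
- *(c) $\xi=0$, $\dot\xi=0$ and $r\ge\rho_f$.*

*Moreover, let $\eta$ be convex and Lipschitz on $[0,1/2]$, let $\zeta'=\eta'f'$, and let $0\le h\in C^1([0,L])$. Then, in distributions,*

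$$\frac d{dt}\int_0^\xi h\,\eta(\rho)\,dx\le\int_0^\xi h'\zeta(\rho)\,dx+\mathbf 1_{\xi>0}\Big[h(0)\zeta(r)-h(\xi)\big(\zeta(s)-\dot\xi\,\eta(s)\big)\Big]. \tag{10}$$

*Equality holds if $\eta$ is affine.*

*Proof.* Case (a) is the Rankine-Hugoniot condition with (3). The derivative of a Lipschitz function vanishes a.e. on each level set. The remaining claims in (b) and (c) follow from (7) and (6), respectively.

When $\xi>0$, the inlet trace is at most $1/2$, so it equals $r$ by (6). Let $\chi$ be a smooth nondecreasing function, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Test the entropy inequality with

$$\vartheta(t)\,h(x)\,\chi(x/\varepsilon)\,\chi\big((\xi(t)-x)/\varepsilon\big),\qquad 0\le\vartheta\in C_c^\infty.$$

The boundary-layer terms are bounded uniformly in $\varepsilon$ and vanish where $\xi=0$. Elsewhere they converge to the stated traces as $\varepsilon\to0$. This gives (10). For affine $\eta$, the entropy inequality is an equality. ∎

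## III. Lyapunov Design for the Nonlinear System

We first compute how the displayed index changes. Define

$$\psi(s)=\int_{\rho_f}^s\phi'f',\qquad G(s)=\psi(s)-(s-\rho_f)\big(\phi(\rho_q)-\phi(s)\big).$$

Then $G(\rho_f)=0$ and $G'=-\beta$, where

$$\beta(s)=\phi(\rho_q)-\phi(s)-\phi'(s)(\rho_q-s)\ge0,\qquad \beta'(s)=-\phi''(s)(\rho_q-s). \tag{11}$$

Apply (10) with $\eta=\phi$ and $h=1$, and add the contribution $\phi(\rho_q)(L-\xi)$ of the queue. This gives $dT\le P\,dt$ as measures, with

$$P=\begin{cases}\psi(r)-G(s)&\text{in case (a)},\\ \psi(r)-\psi(s)&\text{in case (b)},\\ 0&\text{in case (c)}.\end{cases} \tag{12}$$

Two slopes of $\phi$ will decide stability:

$$A=\phi'(\rho_f),\qquad B=\frac{\phi(\rho_q)-\phi(\rho_f)}{m},\qquad\text{so that}\quad\beta(\rho_f)=m(B-A). \tag{13}$$

To see why, linearize about a standing queue with tail at $x=m\theta$. An inflow perturbation $p$ gives

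$$\dot T=Ap(t)+(B-A)p(t-\theta).$$

An extra vehicle adds $A$ to the index on entering, and a further $B-A$ on joining the queue. For an app of gain $g>0$, we have $\dot p=-g\dot T$. By Hayes's criterion [21], this delay equation is stable for all $g,\theta>0$ exactly when $B\le2A$. This calculation is only motivation. Our task is to show that the same condition governs large, discontinuous solutions.

We use a storage functional that sees only densities below $\rho_f$ and the position of the tail:

$$S=\int_0^\xi(\rho_f-\rho)^+dx+m\xi.$$

The entropy $(\rho_f-\rho)^+$ has flux $(C-f(\rho))^+$. The coefficient $m$ is chosen so that the terms at the tail cancel in case (a) when $s\le\rho_f$:

$$-(\rho_f-s)(\rho_q-s)+(\rho_f-s)(\rho_f-s+m)=0.$$

Thus (10) gives $dS\le Q\,dt$, with

$$Q=\begin{cases}(C-f(r))^+-m(s-\rho_f)^+&\text{in case (a)},\\ (C-f(r))^+-(C-f(s))&\text{in case (b)},\\ 0&\text{in case (c)}.\end{cases} \tag{14}$$

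Finally, we add a Lur'e-Popov term that is active only when the demand is below $C$:

$$W=S+K(T),\qquad K(T)=\int_{L\phi(0)}^Tk,\qquad k(T)=\begin{cases}1/\phi'(R(T)),&R(T)<\rho_f,\\0,&R(T)\ge\rho_f.\end{cases} \tag{15}$$

The functional $W$ is bounded and continuous on $\mathcal X$. Since $k\ge0$, entropy dissipation in shocks can only decrease it.

The main result is the following.

**Theorem 4.** *Let $0<C<1/4$, and let $\phi$ satisfy (5).*

*(i) Suppose $B\le2A$. For every app $D$ and every initial state in $\mathcal Y$, the solution converges in $L^1$ to a steady state. If $D$ takes the value $C$ at most once, the steady state is unique and is globally asymptotically stable in $\mathcal Y$.*

*(ii) Suppose $B>2A$. For every gain*

$$g>g_0:=\frac{m\arccos\big(-A/(B-A)\big)}{L\sqrt{B(B-2A)}},$$

*there is a set point $T_*$ such that the app*

$$D(T)=\min\big\{\tfrac14,\max\{0,\ C-g(T-T_*)\}\big\} \tag{16}$$

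*has a periodic solution in which the tail of the queue moves back and forth.*

**Corollary 5.** *For the travel-time index $\phi=1/(1-\rho)$, all solutions converge for all apps if and only if $C\ge2/9$, that is, $8/9$ of the road's capacity. For its Taylor polynomial $\phi=1+\rho+\rho^2$, all solutions converge for all apps and every $C\in(0,1/4)$.*

*Proof.* For travel time, $A=1/\rho_q^2$ and $B=1/(\rho_f\rho_q)$. So $B\le2A$ means $\rho_q\le2\rho_f$, which is $\rho_f\ge1/3$, or $C\ge2/9$. For the polynomial, $B=2$ and $A=1+2\rho_f>1$. ∎

The periodic solutions of Theorem 4(ii) have small amplitude. Severe bottlenecks produce large ones.

**Theorem 6.** *Let $\phi=1/(1-\rho)$. Suppose that, for some $T_m>L$, the app satisfies $D(T)>0$ for $T<T_m$ and $D(T)=0$ for $T\ge T_m$. There are $C_0,N_0>0$, depending only on $D$ and $L$, such that for each $C<C_0$ there is a nonconstant periodic solution with the following properties.*

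*(i) Every solution with $\int_0^L\rho_0\,dx>C(T_m+12L)$ coincides with a time shift of it after a finite time.*

*(ii) In each period, the queue reaches length at least $N_0/2$ and the travel time reaches at least $N_0/(2C)$.*

*(iii) If $T_m<2L$, each period contains a time interval on which the road has no queue.*

Theorem 4(i) is proved in Section IV. Theorems 4(ii) and 6 are proved in Section V.

## IV. Closed-Loop Stability in $L^1$

Throughout this section we assume $B\le2A$. We prove a pointwise inequality, deduce that $W$ is nonincreasing, and identify the solutions along which it is constant.

**Lemma 7.** *For $0\le r<\rho_f$ and $0\le s\le1/2$,*

$$F(r,s):=G(s)-\psi(r)+\phi'(r)\big[m(s-\rho_f)^+-(C-f(r))\big]>0.$$

*Proof.* We have

$$F(r,\rho_f)=\int_r^{\rho_f}\big(\phi'(y)-\phi'(r)\big)f'(y)\,dy>0. \tag{17}$$

If $s\le\rho_f$, then $G(s)\ge0$ by (11), and the claim follows.

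Now let $s=\rho_f+e$ with $0<e\le m/2$. Put

$$\Lambda=\phi''(\rho_f),\qquad a=\frac{A-\phi'(r)}{\Lambda}.$$

Since $\phi''$ is positive and nondecreasing, $0<a\le\rho_f-r$, and

$$\phi'(\rho_f-y)-\phi'(r)\ge\Lambda(a-y),\qquad0\le y\le a.$$

As $f'(\rho_f-y)=m+2y$, (17) gives

$$F(r,\rho_f)\ge\Lambda\int_0^a(a-y)(m+2y)\,dy=\Lambda\Big(\frac{ma^2}2+\frac{a^3}3\Big).$$

The hypothesis $B\le2A$ says that $\beta(\rho_f)\le mA$. By (11), it follows that

$$\beta(\rho_f+y)\le mA-\Lambda(my-y^2/2),\qquad 0\le y\le e.$$

Using $\phi'(r)=A-\Lambda a$, we obtain

$$F(r,s)-F(r,\rho_f)=\int_0^e\big[m\phi'(r)-\beta(\rho_f+y)\big]dy\ge\Lambda\Big(-mae+\frac{me^2}2-\frac{e^3}6\Big).$$

Add the two bounds, use $m\ge2e$, and set $z=a/e$:

$$\frac{F(r,s)}\Lambda\ge\frac m2(a-e)^2+\frac{a^3}3-\frac{e^3}6\ge e^3\Big[(z-1)^2+\frac{z^3}3-\frac16\Big].$$

The tangent to $z^3$ at $2/3$ gives $z^3\ge\frac43z-\frac{16}{27}$ for $z\ge0$. The last bracket is therefore at least $(z-\frac79)^2+\frac5{162}>0$. ∎

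**Lemma 8.** *Along every solution, for $t>t_0$,*

$$-dW=E\,dt+(Q\,dt-dS)+k(T)\,(P\,dt-dT),\qquad E:=-Q-k(T)P, \tag{18}$$

*and each of the three measures on the right is nonnegative.*

*Proof.* The functions $S,T$ are continuous, and their derivatives are bounded above by (12), (14). Hence they have locally bounded variation.

The chain rule $dK(T)=k(T)\,dT$ holds for continuous $k$. It extends by dominated convergence to our $k$, which is bounded and lower semicontinuous. This proves (18), and only the sign of $E$ remains.

In case (c), $E=0$. The other cases follow from (12), (14), (15):

| | $r\ge\rho_f$ | $r<\rho_f$ |
|---|---|---|
| case (a) | $E=m(s-\rho_f)^+$ | $E=F(r,s)/\phi'(r)$ |
| case (b) | $E=C-f(s)$ | $E=\int_r^s\big(\phi'(y)/\phi'(r)-1\big)f'(y)\,dy$ |

The upper right entry is positive by Lemma 7. The lower left entry is nonnegative by Lemma 3(b). The lower right entry is nonnegative, and vanishes only if $s=r$, because $\phi'$ is strictly increasing. ∎

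A *complete* solution is one defined for all $t\in\mathbb R$ with values in $\mathcal Y$. By Lemma 2, it always lies in $\mathcal X$.

**Lemma 9.** *A complete solution along which $W$ is constant is a steady state of one of two kinds:*

1. *a constant $r<\rho_f$ with $f(r)=D(L\phi(r))$;*
2. *a standing queue $\rho_f\mathbf 1_{x<\xi}+\rho_q\mathbf 1_{x>\xi}$, with $0\le\xi\le L$ and $D(T)\ge C$, where equality holds if $\xi>0$.*

*Proof.* All three measures in (18) vanish. We distinguish two cases.

*Case 1: the open set $O=\{t:r(t)<\rho_f\}$ is nonempty.* By Lemma 3(c) and the table, $\xi=L$ and $s=r$ a.e. on $O$. Thus $P=0$ there. Since $k>0$ on $O$, we get $dT=0$ on $O$. So $r$ is constant on each component of $O$. By continuity, $O=\mathbb R$, $r$ is constant and $\xi\equiv L$.

Apply (10) with $h=e^{-x}$, $\eta=|\rho-r|$ and

$$\zeta=|f(\rho)-f(r)|\ge(\tfrac12-r)\,\eta.$$

Then $J=\int_0^Le^{-x}|\rho-r|\,dx$ satisfies $\dot J\le-(\frac12-r)J$. As $J$ is bounded on $\mathbb R$, it vanishes. This is a state of the first kind.

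*Case 2: $r\ge\rho_f$ for all $t$.* Apply (10) with $h=e^{-x}$, $\eta=(\rho_f-\rho)^+$ and $\zeta=(\rho_q-\rho)\eta\ge m\eta$. Here $\zeta(r)=0$, and $\zeta(s)-\dot\xi\eta(s)\ge0$ in cases (a) and (b). So $J=\int_0^\xi e^{-x}\eta(\rho)\,dx$ satisfies $\dot J\le-mJ$ and vanishes as before. Thus $\rho\ge\rho_f$.

On the other hand, $s\le\rho_f$ in case (a) because $E=0$, and in case (b) by Lemma 3. Hence $s=\rho_f$ a.e. where $\xi>0$, and $\xi$ is constant. If $\xi=0$, we are done.

If $\xi>0$, use (10) with $\eta=\rho-\rho_f$ and $\zeta=f(\rho)-C$, taking $h=1$ and then $h=x$. For $I=\int_0^\xi(\rho-\rho_f)\,dx\ge0$, we obtain

$$\dot I=f(r)-C\ge0,\qquad \frac d{dt}\int_0^\xi x(\rho-\rho_f)\,dx=\int_0^\xi(f(\rho)-C)\,dx\ge\frac m2I.$$

The second relation shows that $I$ is integrable over $\mathbb R$, and the first that it is nondecreasing. Therefore $I\equiv0$ and $f(r)\equiv C$. This is a state of the second kind. ∎

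*Proof of Theorem 4(i).* By Lemma 1, the $\omega$-limit set of a solution is nonempty and is a union of complete solutions. By Lemma 8, $W$ is constant on it. By Lemma 9, it consists of steady states. That lemma also shows that every steady state is of one of its two kinds.

We claim that $W$ takes distinct values at distinct steady states. There is at most one state of the first kind, since $f(r)-D(L\phi(r))$ is strictly increasing on $[0,\rho_f]$. If one exists, then $D<C$ on $[L\phi(\rho_f),\infty)$, which excludes the second kind. At a state of the second kind, $D\ge C$ on $[L\phi(0),T]$. Hence $K(T)=0$ and $W=m\xi$, which determines the state. The claim follows, and the $\omega$-limit set is a single point.

Suppose now that $D$ takes the value $C$ at most once. The index is strictly monotone in $\xi$ along standing queues, so the steady state $u^*$ is unique. The $\alpha$- and $\omega$-limit sets of any complete solution then both equal $\{u^*\}$. Thus $W$ is constant along it, and it equals $u^*$.

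If $u^*$ were unstable, there would be $\varepsilon>0$, solutions $\rho_n$ with $\rho_n(0)\to u^*$, and times $t_n$ with $\|\rho_n(t_n)-u^*\|_{L^1}=\varepsilon$. Continuous dependence forces $t_n\to\infty$. By Lemma 1, a subsequence of $\rho_n(t_n+\cdot)$ converges to a complete solution different from $u^*$. This is a contradiction. ∎

## V. Existence of Periodic Solutions

### A. Oscillations when $B>2A$

We construct exact solutions with a prescribed periodic inflow, and then close the loop. The second step is the usual Lyapunov-Schmidt reduction for a Hopf bifurcation. We use Schauder's theorem, so that the state-dependent delay need not be differentiated.

*Proof of Theorem 4(ii).* Fix $g>g_0$ and set

$$\alpha_*=\arccos\Big(\frac{-A}{B-A}\Big)\in\Big(\frac\pi2,\pi\Big),\qquad\omega_*=g\sqrt{B(B-2A)}.$$

The condition $g>g_0$ says that $m\alpha_*/\omega_*<L$. Let $(\omega,\alpha)$ range over a small closed disc $\mathcal B$ centered at $(\omega_*,\alpha_*)$. Put $\theta=\alpha/\omega$, so that $0<m\theta<L$ on $\mathcal B$.

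Let $\mathcal K$ be the set of real $2\pi$-periodic functions $y$ with Lipschitz constant at most one and with vanishing Fourier coefficients of orders $0,\pm1$. It is convex and compact in the uniform norm. For small $\varepsilon>0$, set

$$p(t)=\varepsilon u(\omega t),\qquad u(z)=\cos z+y(z),\qquad y\in\mathcal K.$$

All estimates below are uniform on $\mathcal K\times\mathcal B$.

*Step 1: the solution with inflow $C+p$.* Let $e$ be the small root of $e(m-e)=p$. Then $r=\rho_f+e$ satisfies $f(r)=C+p$. For small $\varepsilon$, the characteristics

$$x=(m-2e(\sigma))(t-\sigma),\qquad\sigma\in\mathbb R,$$

do not cross in $0\le x\le L$. They define a Lipschitz periodic solution of (2), with value $r(\sigma)$ on each line.

Let $n$ be the zero-mean primitive of $p$. Stop the characteristic leaving at time $\sigma$ after the time

$$\Theta(\sigma)=\frac{m^2\theta-n(\sigma)}{(m-e(\sigma))^2}=\theta+O(\varepsilon).$$

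The Lipschitz constant of $\Theta$ is $O(\varepsilon)$, so $t=\sigma+\Theta(\sigma)$ has an inverse $\sigma(t)$. The endpoints form a periodic curve $\xi(t)=m\theta+O(\varepsilon)\in(0,L)$.

Differentiating $(m-e)^2\Theta=m^2\theta-n$ gives $(m-e)\Theta'-2e'\Theta=-e$. Equivalently,

$$\big((m-2e)\Theta\big)'=-e\,(1+\Theta').$$

Thus $\dot\xi(t)=-e(\sigma(t))$. This is the Rankine-Hugoniot condition for an admissible jump from $r(\sigma(t))$ up to $\rho_q$. Setting $\rho=\rho_q$ for $x>\xi(t)$ therefore gives a periodic entropy solution with demand $C+p$.

There are no other shocks, so equality holds in $dT\le P\,dt$. By (11)–(13),

$$\dot T=\psi(r(t))-G\big(r(\sigma(t))\big)=Ap(t)+(B-A)p(t-\theta)-\varepsilon H(\omega t), \tag{19}$$

where the last equality defines the $2\pi$-periodic function $H$.

We have $\|H\|_\infty=O(\varepsilon)$, because $\sigma(t)=t-\theta+O(\varepsilon)$ and $p$ has size and Lipschitz constant $O(\varepsilon)$. The function $H$ has zero mean, since $\dot T$ and $p$ do. For fixed $\varepsilon$, the formulas above show that $H$ depends continuously on $(y,\omega,\alpha)$ in the uniform norm.

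*Step 2: closing the loop.* It suffices to solve $\dot p+g\dot T=0$. Indeed, $p=-g(T-T_*)$ then holds for some constant $T_*$, and the demand $C+p$ is that of (16). By (19), the equation is

$$\frac\omega g\,u'+Au+(B-A)\,u(\cdot-\alpha)=H. \tag{20}$$

The left side has Fourier multipliers

$$\Delta_j(\omega,\alpha)=ij\omega/g+A+(B-A)e^{-ij\alpha}.$$

We have $\Delta_1(\omega_*,\alpha_*)=0$. Since $\sin\alpha_*\ne0$, the map $\Delta_1:\mathbb R^2\to\mathbb C$ is a local diffeomorphism at this point. Also $|i\omega_*/g+A|=B-A$. After shrinking $\mathcal B$, we therefore have $|\Delta_j|\ge c|j|$ for $|j|\ge2$, with $c>0$.

Define a map $(y,\omega,\alpha)\mapsto(\tilde y,\tilde\omega,\tilde\alpha)$ by

$$\Delta_1(\tilde\omega,\tilde\alpha)=2\hat H_1,\qquad\tilde y(z)=\sum_{|j|\ge2}\frac{\hat H_j}{\Delta_j(\omega,\alpha)}e^{ijz},$$

using the local inverse of $\Delta_1$. The Cauchy-Schwarz and Parseval relations show that this map is continuous and that $\|\tilde y\|_\infty=O(\varepsilon)$.

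The function $\tilde y$ solves (20) with the first harmonics of $H$ removed, so $\|\tilde y'\|_\infty=O(\varepsilon)$ as well. Moreover, $(\tilde\omega,\tilde\alpha)=(\omega_*,\alpha_*)+O(\varepsilon)$. For small $\varepsilon$, the map sends $\mathcal K\times\mathcal B$ into itself.

Schauder's theorem gives a fixed point, which solves (20). Its first harmonic is nonzero. Hence $\dot\xi=-e(\sigma)$ is not identically zero, and the tail oscillates. ∎

### B. Alternation between congestion and free flow

We show that a long interval of zero demand erases the memory of the road. The same mechanism is familiar for delay equations with step nonlinearities [22].

*Proof of Theorem 6.* Take $C\le1/8$, so that $t_0\le8L$ and $\rho_q>5/6$. Write $N(t)=\int_0^L\rho\,dx$, and define

$$u^\sharp=\rho_q\mathbf 1_{x>\xi^\sharp},\qquad\xi^\sharp=L-\frac{\rho_f}{\rho_q}(T_m-L).$$

For small $C$ we have $\xi^\sharp>L/2$. The state $u^\sharp$ is a queue with empty road behind it, and its travel time is $T_m$.

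*Step 1: if $t_1\ge t_0$ and $N(t_1)>C(T_m+4L)$, the solution later equals $u^\sharp$.*

Upstream of the queue, vehicles cross any line of speed $1/2$ from left to right, at the rate $\rho(\frac12-\rho)\ge0$. The line $x=(t-t_1)/2$ first meets the tail at some time $t_2\le t_1+2L$. Counting the vehicles to its right gives

$$\rho_q\big(L-\xi(t_2)\big)\ge N(t_1)-2LC. \tag{21}$$

By Lemma 3, $\dot\xi\le\rho_f$. Since $\phi(\rho_q)=1/\rho_f$ and $C=\rho_f\rho_q$, it follows that

$$T(t)\ge\frac{L-\xi(t)}{\rho_f}\ge\frac{N(t_1)}C-4L>T_m,\qquad t_2\le t\le t_2+2L.$$

The demand vanishes on this interval.

The line $x=(t-t_2)/2$ first meets the tail at some time $t_3\le t_2+2L$. Until then, the number of vehicles to its left starts at zero and cannot increase. At time $t_3$, the state is therefore a queue with empty road behind it, and $T>T_m$.

From then on the solution is explicit. The demand is zero, $\dot\xi=\rho_f$ and $\dot T=-\rho_q$, until $T=T_m$. At that moment the state is $u^\sharp$.

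Since $N(t_0)\ge N(0)-8LC$, this step applies to all the data in (i). Such data exist for small $C$.

*Step 2: the solution returns from $u^\sharp$ to $u^\sharp$.*

Continue one of the solutions of Step 1, which remains in $\mathcal X$, and restart the clock when it reaches $u^\sharp$. In the region $x>t$, it agrees with the zero-demand solution $\rho_q\mathbf 1_{x>\xi^\sharp+\rho_ft}$. The queue of that solution disappears at time $t_e=(T_m-L)/\rho_q$.

Let $\delta=\min\{L/2,\,T_m-L\}$. For $t\le\delta$, the newly admitted vehicles lie in $(0,t)$ and have not reached the queue. They have density at most $1/2$, and their number is at most $t/4$. As $\phi(\rho)-1\le2\rho$ on $[0,1/2]$,

$$T(t)\le T_m-\rho_qt+t/2\le T_m-t/3.$$

Consequently

$$N(\delta)\ge N_0:=\int_0^\delta D(T_m-t/3)\,dt>0,$$

and $N_0$ does not depend on $C$.

If $C(T_m+4L)<N_0$, Step 1 applies again and the solution returns to $u^\sharp$. By uniqueness it is periodic, and (i) follows.

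By (21), the queue reaches length at least $N_0-2LC$, and the travel time reaches at least $N_0/C-2L$. Since $4LC<N_0$, this gives (ii).

Finally, if $T_m<2L$, then $t_e<L$ for small $C$. For $t_e<t<L$, the road is empty on $(t,L)$. As the state lies in $\mathcal X$, there is no queue. This proves (iii). ∎

## VI. Conclusion

For a single Greenshields road with a constant bottleneck, we have found exactly when monotone, instantaneous travel-time routing can prevent convergence. A constant ramp flow of at most one ninth of capacity allows no sustained oscillation, however strongly drivers respond. Any larger ramp flow below capacity allows one for some app. For severe bottlenecks and apps with a cutoff below twice the free-flow travel time, the alternation conjectured in [5] occurs as a cycle reached in finite time.

The oscillations need no delay in the app. They arise because the displayed index registers most of a vehicle's effect only when that vehicle joins the queue. This also suggests a remedy that uses the same measurements: displaying the integral of $1+\rho+\rho^2$ in place of $1/(1-\rho)$ gives convergence for every bottleneck.

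Several restrictions remain. We have not treated ARZ solutions away from equilibrium speed, other velocity laws, delayed information, or networks in which the alternative route also becomes congested. Theorem 4(ii) does not address the stability of its periodic solutions, and Theorem 4(i) gives no rate of convergence. When $C<2/9$, a natural next problem is to design a feedback meter that restores global convergence without knowledge of the app.
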